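# Universal Consistency of the Wavelet-Based LASSO in Functional Linear Regression: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

In scalar-on-function regression, a spiky coefficient function is often estimated by applying the LASSO in the wavelet domain. We determine the functions for which this estimator is consistent in integrated squared error under every identifiable distribution of the predictor. With independent curves, normal errors, and exactly computed wavelet coefficients, they are the functions whose wavelet coefficients are absolutely summable. Sufficiency follows from a classical argument, and our main result is the converse. For every other square-integrable function, and every positive summable sequence of covariance eigenvalues, there is a Gaussian predictor under which no choice of penalty parameter, primary decomposition level, and number of coefficients is consistent, even a choice made with knowledge of the truth. Along a sequence of sample sizes, every choice that predicts consistently has estimation error tending to infinity. The same converse holds for every densely defined, lower semicontinuous seminorm penalty that is infinite at the true function; spline and total variation penalties are examples. We also consider Gaussian predictors whose covariance is equivalent to a polynomially decaying diagonal one in the wavelet basis. For that class we obtain a second necessary and sufficient condition, for the untruncated estimator with fixed primary level and penalty parameter $n^{-\vartheta}$, $0<\vartheta<1/2$.

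**Key Words:** Functional data analysis; Inconsistency; Oversmoothing; Penalized least squares; Wavelet regression.

## 1. INTRODUCTION

When a scalar response is regressed on a curve, the fitted coefficient function is used both to predict and to indicate which parts of the curve matter. We consider the model

$$y_i=\int_0^1x_i(t)\omega(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The second use requires an estimate that is close to $\omega$ itself. This is a stronger demand than accurate prediction, because very different functions can produce almost the same fitted values.

Zhao, Ogden, and Reiss (2012) proposed to expand $\omega$ in $N$ wavelets and to estimate the coefficients by the LASSO (Tibshirani 1996). They found that the method compares well with penalized splines when $\omega$ is spiky. They also found that cross-validation serves prediction better than it serves integrated squared error (ISE). Their consistency theorem assumes that the wavelet coefficients of $\omega$ lie in $\ell_r$ for some $r<2$, together with conditions on the smallest eigenvalue $\rho_n$ of the sample Gram matrix. For curves bounded in $L^2$, however, $\rho_n=O(1/N)$. Their conditions A5 and A6 then require $N^2/n\to0$ and $N^{2-2/r}\to0$, so the range $1\le r<2$ is not covered.

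Later work gives error bounds under conditions on the design (Wang et al. 2014; Zhao, Chen, and Ogden 2015). Rates for infinite-dimensional $\ell_1$ regularization are studied by Rastogi et al. (2026) and Lecué and Shang (2026). In deterministic inverse problems, it is classical that $\ell_1$ regularization converges for every injective operator if the true sequence is in $\ell_1$ (Daubechies, Defrise, and De Mol 2004; Grasmair, Haltmeier, and Scherzer 2008). A penalty that is infinite at the truth is called *oversmoothing*. Positive results for such penalties tie the operator to the penalty. Examples are Natterer (1984) for quadratic penalties, Gerth and Hofmann (2019) for the $\ell_1$ penalty with diagonal operators, and Miller and Hohage (2021) for errors in weighted sequence norms.

The closest negative results that we know are those of Seidman (1980) and Pathak and Ma (2024). The first shows that unpenalized least squares over growing subspaces can diverge. The second shows that the optimally tuned LASSO can miss the minimax rate, using designs and parameters that change with $n$. Neither identifies the fixed functions that a penalized estimator can recover under all designs.

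Our contributions are as follows. First, we prove that absolute summability is necessary for such universal consistency, separately for each $\omega$ and against all three tuning parameters at once. No assumption on the covariance eigenvalues alone can replace it. Second, we prove the corresponding statement for general seminorm penalties, which gives an exact comparison of wavelets with smoothing splines. Third, we show that the untruncated LASSO can diverge even when wavelets almost diagonalize the covariance, and we characterize consistency over that class.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. WAVELET-BASED LASSO

### 2.1 Some Background on Wavelets

Let $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Write $\Pi_U$ for orthogonal projection onto a closed subspace $U$. We use periodized orthonormal wavelets generated by continuous, compactly supported functions $\phi$ and $\psi$, with $\int\phi=1$ and $\int\psi=0$. Each primary decomposition level $j_0\ge0$ gives an orthonormal basis

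$$\mathcal B_{j_0}=\{\phi_{j_0,k}:0\le k<2^{j_0}\}\cup\{\psi_{j,k}:j\ge j_0,\ 0\le k<2^j\}.$$

Let $\|f\|_{(j_0)}\in[0,\infty]$ be the sum of the absolute coefficients of $f$ in this basis. Let $V_J$ be the span of the $N=2^J$ functions $\phi_{J,k}$, and put $V_\infty=H$.

For fixed $j_0$ we list the basis from coarse to fine as $\psi_1,\psi_2,\dots$ and write $\beta_l=\langle\omega,\psi_l\rangle$. Whether $\sum_l|\beta_l|$ is finite does not depend on $j_0$.

### 2.2 The Estimator and Its Tuning Parameters

Let $L_n(f)=(2n)^{-1}\sum_i(y_i-\langle x_i,f\rangle)^2$. The wavelet-based LASSO is

$$\hat\omega\in\operatorname*{argmin}_{f\in V_J}\ L_n(f)+\lambda\|f\|_{(j_0)}, \tag{2}$$

with tuning parameters $\lambda>0$, $j_0$, and $J$, where $j_0\le J\le\infty$. The wavelet coefficients of the curves are taken to be exact.

Let $\mathcal A_n$ be the set of all solutions of (2), over all values of the tuning parameters. Cross-validation, information criteria, and an oracle that knows $\omega$ all return elements of $\mathcal A_n$.

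## 3. CONSISTENCY OF THE WAVELET-BASED LASSO ESTIMATOR

We make two assumptions throughout.

**A1.** The errors are iid $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the curves.

**A2.** The curves are iid copies of $X$, where $E\|X\|^2<\infty$ and $\Gamma=E(X\otimes X)$ is injective.

Injectivity says that $\omega$ is identifiable. Put $\|f\|_\Gamma^2=\langle f,\Gamma f\rangle$, so that $\|\hat\omega-\omega\|_\Gamma^2$ is the prediction error. An estimator is *consistent* if $\|\hat\omega-\omega\|\to0$ in probability. Gaussian predictors are understood to have mean zero.

The first theorem is the random-design form of the classical convergence result.

**Theorem 1.** *Suppose that $\sum_l|\beta_l|<\infty$. Fix $j_0$, and let $J_n\le\infty$ and $\lambda_n$ be deterministic, with*

$$\lambda_n\to0,\qquad \sqrt n\,\lambda_n\to\infty,\qquad \|\omega-\Pi_{V_{J_n}}\omega\|^2=o(\lambda_n).$$

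*Let $\hat\omega$ solve (2) with $J=J_n$ and a possibly data-dependent $\hat\lambda\ge\lambda_n$. If either $\hat\lambda$ or $\|\hat\omega-\omega\|_\Gamma$ tends to zero in probability, then $\hat\omega$ is consistent.*

For every $J_n\to\infty$ there is such a sequence $\lambda_n$, and it does not depend on the law of $X$. Our main result is the converse.

**Theorem 2.** *Let $\omega\in H$ satisfy $\sum_l|\beta_l|=\infty$. Let $X_0$ be any Gaussian predictor satisfying A2, and let $\eta>0$. There are a Gaussian predictor $X$ satisfying A2 and sample sizes $n_k\to\infty$ with the following properties.*

*(a) $X$ has the same covariance eigenvalues as $X_0$, and $E\|X-X_0\|^2<\eta$.*

*(b) For every $R<\infty$ there is $\gamma>0$ such that*

$$P\big(\text{some }f\in\mathcal A_{n_k}\text{ has }\|f-\omega\|\le R\text{ and }\|f-\omega\|_\Gamma\le\gamma\big)\to0. \tag{3}$$

*Consequently $\inf_{f\in\mathcal A_{n_k}}\|f-\omega\|$ exceeds a positive constant with probability tending to one. Moreover, if the prediction error of a tuning rule tends to zero in probability, then its ISE tends to infinity in probability along $n_k$.*

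Fix any positive summable sequence of eigenvalues. By Theorems 1 and 2, the following three statements are equivalent:

1. The wavelet coefficients of $\omega$ are absolutely summable.
2. One deterministic tuning sequence is consistent at $\omega$ for all predictors satisfying A2.
3. For each Gaussian predictor satisfying A2 with the given eigenvalues, some tuning rule, possibly an oracle, is consistent at $\omega$.

The proof of Theorem 2 is a gliding hump construction. We build *decoys*, which are functions far from $\omega$ that give almost the same predictions. Each decoy has a smaller penalty than every sufficiently accurate function of moderate norm, for all $j_0$ simultaneously. A new decoy is put in place before the previous one can be detected. A separate argument excludes solutions that fit the noise.

The construction also applies to other penalties. Let $p:H\to[0,\infty]$ be a lower semicontinuous seminorm. Let $V_0\subset V_1\subset\cdots$ now be any finite-dimensional spaces with dense union on which $p$ is finite, and put $V_\infty=H$. Fix $q\ge1$ and consider

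$$\hat\omega\in\operatorname*{argmin}_{f\in V_J}\ L_n(f)+\lambda p(f)^q. \tag{4}$$

**Theorem 3.** *(a) If $p(\omega)=\infty$, the conclusions of Theorem 2 hold with $\mathcal A_n$ the set of all solutions of (4), for $\lambda>0$ and $J\le\infty$.*

*(b) If $p(\omega)<\infty$ and $\{f:p(f)+\|f\|\le1\}$ is compact, the conclusion of Theorem 1 holds for (4) with $J=\infty$, under the same conditions on $\lambda_n$ and $\hat\lambda$.*

In Theorem 2 the eigenfunctions are free to vary. A common stronger assumption is that wavelets nearly diagonalize the covariance.

**A3.** $X$ is Gaussian and $C^{-1}D\preceq\Gamma\preceq CD$ for some $C$, where $D\psi_l=d_l\psi_l$, $d_l=l^{-2a}$, and $a>1/2$.

Here $\preceq$ is the order of quadratic forms. Define

$$M(\lambda)=\sum_l\min\left(\frac{d_l\beta_l^2}{\lambda},\ \frac{\lambda}{d_l}\right).$$

**Theorem 4.** *Fix $j_0$, and let $\hat\omega$ solve (2) with $J=\infty$ and $\lambda=n^{-\vartheta}$, where $0<\vartheta<1/2$.*

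*(a) If $M(\lambda)\to0$ as $\lambda\to0$, then $\hat\omega$ is consistent for every predictor satisfying A3.*

*(b) Otherwise, for every $\Gamma_0$ as in A3 and every $\eta\in(0,1/2)$, there is a covariance with $(1-\eta)\Gamma_0\preceq\Gamma\preceq(1+\eta)\Gamma_0$ such that $\hat\omega$ is inconsistent under the corresponding Gaussian predictor. If $\limsup_{\lambda\to0}M(\lambda)=\infty$, then $\Gamma$ can be chosen so that the ISE tends to infinity in probability along a subsequence.*

The condition on $M$ is a weak-type summability condition, closely related to the sequence spaces of Miller and Hohage (2021).

## 4. EXAMPLES

### 4.1 Wavelets and Splines

Consider the functions that can be estimated consistently under every predictor satisfying A2. Theorems 1–3 identify this class for three familiar methods.

| Method | Penalty | Class of functions |
|---|---|---|
| Smoothing spline | $\int(f'')^2$ | Sobolev space $W^2$ |
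| Total variation | $\mathrm{TV}(f)$ | Bounded variation |
| Wavelet-based LASSO | $\lVert f\rVert_{(j_0)}$ | $\beta\in\ell_1$ |

Each class strictly contains the one above it. A function of bounded variation has $\sum_k|\langle f,\psi_{j,k}\rangle|=O(2^{-j/2})$. For the unbounded spike $|t-1/2|^{-1/4}$, this sum is $O(2^{-j/4})$.

The "bumps" function of Donoho and Johnstone (1994) has bounded variation, but its corners exclude it from $W^2$. The wavelet-based LASSO therefore recovers it under every predictor satisfying A2. In contrast, there is a Gaussian predictor arbitrarily close to the Brownian bridge in mean square, with the same eigenvalues, under which smoothing splines fail for every smoothing parameter. Cubic splines with the same penalty on dyadic knots also fail, however many knots are used.

### 4.2 Nearly Diagonal Covariances

Let $X_0$ be a Brownian bridge plus an independent standard normal baseline. In terms of Fourier coefficients,

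$$\|f\|_{\Gamma_0}^2=|\hat f_0|^2+\sum_{k\ne0}\frac{|\hat f_k-\hat f_0|^2}{(2\pi k)^2}\asymp\sum_k\frac{|\hat f_k|^2}{1+k^2}.$$

For twice continuously differentiable wavelets, the wavelet characterization of Sobolev norms gives A3 with $a=1$.

If $\beta_l=(\log l)/l$, then $\beta\in\ell_r$ for every $r>1$, but $M(\lambda)\asymp\log(1/\lambda)$. An arbitrarily small relative change in this covariance therefore makes the estimator of Theorem 4 diverge along a subsequence. If $\beta_l=1/\{l\log(l+1)\}$, then $M(\lambda)\to0$ although $\beta\notin\ell_1$. Thus A3 enlarges the class of recoverable functions, but not enough to include any $\ell_r$ with $r>1$.

## 5. DISCUSSION

Under identifiability alone, the assumption $\beta\in\ell_r$ guarantees that the wavelet-based LASSO can be tuned consistently exactly when $r\le1$. Beyond $\ell_1$, the conflict between prediction and ISE cannot be resolved by a better tuning criterion, since the whole solution set may avoid a neighborhood of the truth.

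Changing the penalty does resolve it. Suppose that $\beta\in\ell_r$ with $1<r<2$. Take $J=\infty$ and fixed $j_0$, and add $\alpha_n\|f\|^2$ to (2), as in the elastic net (Zou and Hastie 2005; De Mol, De Vito, and Rosasco 2009). The estimator is then consistent under A1 and A2 if $\alpha_n\to0$, $\sqrt n\,\alpha_n\to\infty$, and $\lambda^{2-r}=o(\alpha_n)$; see Section A.1.

The negative results have limits. The unfavorable predictors depend on $\omega$, and failure is proved along a subsequence of sample sizes. The results do not indicate how often such behavior occurs with real spectra. They also do not cover penalty weights computed from the curves, or errors caused by sampling the curves on a grid.

## APPENDIX: PROOFS

Put $\hat\Gamma=n^{-1}\sum_ix_i\otimes x_i$, $S_n=n^{-1}\sum_i\varepsilon_ix_i$, and $\nu_n=\|\hat\Gamma-\Gamma\|_{\rm op}+\|S_n\|$. Then $\|S_n\|=O_p(n^{-1/2})$ and $\nu_n=o_p(1)$. For Gaussian predictors, $\nu_n=O_p(n^{-1/2})$. We have

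$$L_n(f)-L_n(\omega)=\tfrac12\|f-\omega\|_{\hat\Gamma}^2-\langle S_n,f-\omega\rangle,$$

and hence

$$\left|L_n(f)-L_n(\omega)-\tfrac12\|f-\omega\|_\Gamma^2\right|\le\nu_n(1+\|f-\omega\|^2). \tag{A.1}$$

### A.1 Proof of Theorems 1 and 3(b)

For Theorem 1, take $p=\|\cdot\|_{(j_0)}$ and $q=1$. In both theorems there is a constant $C$ such that

$$\|f\|\le C\{p(f)+\|f\|_\Gamma\}. \tag{A.2}$$

This is immediate for the wavelet penalty. In the compact case, its failure would give unit vectors with $p(f_m)+\|f_m\|_\Gamma\to0$. A subsequence would then converge to a unit vector in the kernel of $\Gamma$. With probability tending to one, (A.2) also holds with $\hat\Gamma$ and $2C$.

Next, for deterministic sequences,

$$\|f_m-\omega\|_\Gamma\to0,\quad\limsup p(f_m)\le p(\omega)\quad\Longrightarrow\quad\|f_m-\omega\|\to0. \tag{A.3}$$

Indeed, the sequence is bounded by (A.2), so injectivity gives weak convergence to $\omega$. In the compact case, norm convergence follows. In the wavelet case, the coefficients converge individually and their $\ell_1$ norms converge, so Scheffé's lemma gives convergence in $\ell_1$.

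Compare $\hat\omega$ with $\Pi_{V_{J_n}}\omega$, whose penalty is no larger than that of $\omega$. This gives

$$\tfrac12\|\hat\omega-\omega\|_{\hat\Gamma}^2+\lambda p(\hat\omega)^q\le\lambda p(\omega)^q+\|S_n\|\,\|\hat\omega-\omega\|+o_p(\lambda_n).$$

Apply the empirical form of (A.2) and use $\|S_n\|=o_p(\lambda_n)$. Uniformly in $\lambda\ge\lambda_n$,

$$\frac{\|\hat\omega-\omega\|_{\hat\Gamma}^2}{4\lambda}+p(\hat\omega)^q\le p(\omega)^q+o_p(1)\{1+p(\hat\omega)\}.$$

Hence $p(\hat\omega)\le p(\omega)+o_p(1)$. If $\hat\lambda\to0$ in probability, we also obtain $\|\hat\omega-\omega\|_{\hat\Gamma}=o_p(1)$ and $\|\hat\omega\|=O_p(1)$, so that $\|\hat\omega-\omega\|_\Gamma=o_p(1)$. Under either hypothesis, (A.3) applies along almost surely convergent subsequences. ∎

For the elastic net, compare instead with the function $\omega'$ that retains the coefficients with $|\beta_l|>\lambda$. It satisfies $\|\omega'\|\le\|\omega\|$ and $\|\omega'-\omega\|^2+\lambda\|\omega'\|_{(j_0)}\le\lambda^{2-r}\sum_l|\beta_l|^r=o(\alpha_n)$. The same argument applies with $p=\|\cdot\|$, $q=2$, and $\alpha_n$ in place of $\lambda_n$. Here (A.3) holds because weak convergence and convergence of norms imply strong convergence in $H$.

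### A.2 Three Lemmas

We prove Theorems 2 and 3(a) together. In the *wavelet case*, put $p_j=2^{-j/2}\|\cdot\|_{(j)}$ for $j\ge0$. In the *seminorm case*, there is a single index $j=0$ and $p_0=p$. In both cases each $p_j$ is weakly lower semicontinuous, $p_j(\omega)=\infty$, and $p_0\le C_jp_j$ for some constant $C_j$.

Let $\mathcal T=\bigcup_{J<\infty}V_J$, and let $\mathcal D$ be the space of polynomials that vanish at zero. Both are dense in $H$. We use the following elementary fact repeatedly. If $\mathcal E$ is a dense subspace and $U$ is finite-dimensional, then $\Pi_U\mathcal E=U$, and $\mathcal E\cap(f+U^\perp)$ is dense in $f+U^\perp$ for every $f$.

**Lemma 1.** *In the wavelet case, $p_j(g)\to\|g\|_{L^1}$ for every $g\in\mathcal T$. If $f_m\to f$ weakly and $j_m\to\infty$, then $\|f\|_{L^1}\le\liminf p_{j_m}(f_m)$.*

*Proof.* Let $h$ be continuous and periodic. As $j\to\infty$, uniformly in $k$,

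$$2^{j/2}\langle h,\phi_{j,k}\rangle-h(k2^{-j})\to0,\qquad2^{j/2}\langle h,\psi_{j,k}\rangle\to0.$$

Taking $h=g$ gives the first claim by Riemann sums. The same limits give $|\langle h,f\rangle|\le\{\|h\|_\infty+o(1)\}p_j(f)$, where the $o(1)$ term does not depend on $f$. Apply this to $f_m$, pass to the limit, and take the supremum over $\|h\|_\infty\le1$. ∎

In both cases, therefore, $\bar p=\sup_jp_j$ is a finite seminorm on $\mathcal T$. The next lemma supplies a decoy $g$. In its application, $v'$ is the error of the preceding decoy.

**Lemma 2.** *Let $k\ge1$, and let $F\subset\mathcal D$ be finite-dimensional with $\Pi_F\omega\ne0$. Suppose that either $v'=0$, or $v'\in(\mathcal T-\omega)\cap F^\perp$ and $\|v'\|\ge4k$. There are $g,w\in\mathcal T$, a finite-dimensional space $F'$ with $F\subset F'\subset\mathcal D$, and $c,\delta>0$ such that the following hold, with $v=g-\omega$.*

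*(i) $\|v\|\ge4(k+1)$, $\|w\|=1$, $w\perp v,v'$, and $F'\perp v,v',w$.*

*(ii) For $l\le k$, with the convention $0/0=0$,*

$$\frac{|\langle v,\psi_l\rangle|}{\|v\|}\le\frac1k,\qquad\operatorname{dist}(\psi_l,F')\le\frac{2|\langle v',\psi_l\rangle|}{\|v'\|}+\frac3k.$$

*(iii) Let $W=\{f:\|f-\omega\|\le k,\ \|\Pi_{F'}(f-\omega)\|\le\delta\}$. If $f\in W$, then every $V_J$ containing $f$ contains $g$ and $w$, and*

$$p_j(f)\ge p_j(g)+4k\,p_j(w)+2c\quad\text{for all }j. \tag{A.4}$$

*The dimension of $F'$ may be taken arbitrarily large, and then $\delta$ arbitrarily small.*

*Proof.* We first find $g_m\in\mathcal T\cap(\omega+F^\perp)$ such that $\|g_m\|\to\infty$ and $g_m/\|g_m\|\to0$ weakly. In the seminorm case, take a fixed point of this set and add $m$ times the $m$th member of an orthonormal sequence in $\mathcal T\cap F^\perp$.

In the wavelet case, let $b_0=\inf\{\|f\|_{L^1}:f\in\omega+F^\perp\}$. This infimum is not attained. To see this, note that finite-dimensional duality gives $s\in F$ with $\|s\|_\infty\le1$ and $\langle s,\omega\rangle=b_0$. A minimizer $f$ would be nonzero and would satisfy $\int sf=\int|f|$. Then $|s|=1$ on a set of positive measure, which is impossible for a polynomial that vanishes at zero. By weak compactness,

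$$b_1:=\min\{\|f\|_{L^1}:f\in\omega+F^\perp,\ \|f-\omega\|\le k\}>b_0.$$

Let $g_m\in\mathcal T$ be a minimizing sequence for $b_0$. Nonattainment forces $\|g_m\|\to\infty$. The unit vectors $g_m/\|g_m\|$ tend to zero in $L^1$, and hence weakly in $H$.

In either case, take $g=g_m$ with $m$ large. Then $\|v\|\ge4(k+1)$, the first inequality in (ii) holds, and $|\langle v,v'\rangle|\le\frac12\|v\|\|v'\|$. In the wavelet case we also arrange that $\|g\|_{L^1}<b_1$.

Choose a unit vector $w\in\mathcal T$ orthogonal to $U=F+\operatorname{span}(v,v',\psi_1,\dots,\psi_k)$. In the wavelet case, take $w$ to be a combination of $\dim U+1$ wavelets from one very fine level. Its support then has arbitrarily small measure, so we can ensure that

$$\|g\|_{L^1}+4k\|w\|_{L^1}<b_1. \tag{A.5}$$

Let $Q=\operatorname{span}(v,v',w)$. Suppose that $f=\omega+\alpha v+\alpha'v'+\alpha''w$ and $\|f-\omega\|\le k$, taking $\alpha'=0$ if $v'=0$. Then

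$$k^2\ge\tfrac12(\alpha^2\|v\|^2+\alpha'^2\|v'\|^2)\ge4k^2(\alpha+\alpha')^2.$$

Thus $1-\alpha-\alpha'\ne0$. Since $f\in(1-\alpha-\alpha')\omega+\mathcal T$, we conclude that

$$p_j(f)=\infty\ \text{ for all }j,\quad\text{whenever }f\in\omega+Q\text{ and }\|f-\omega\|\le k. \tag{A.6}$$

Choose increasing finite-dimensional spaces $F\subset F^{(m)}\subset\mathcal D\cap Q^\perp$ whose union is dense in $Q^\perp$. Fix a finite $J^*$ with $g,w\in V_{J^*}$. We claim that (iii) holds for some $m$, with $F'=F^{(m)}$ and $c=\delta=1/m$.

If not, there are $f_m$ in the corresponding sets $W$ such that either $f_m\in V_{J^*}$ or (A.4) fails at some index $j_m$. Pass to a subsequence with weak limit $f$. This limit satisfies the conditions in (A.6), so $f\notin V_{J^*}$ and the first alternative occurs only finitely often. If $j_m$ has a constant subsequence, lower semicontinuity contradicts (A.6). Otherwise we are in the wavelet case with $j_m\to\infty$, and Lemma 1 gives

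$$b_1\le\|f\|_{L^1}\le\|g\|_{L^1}+4k\|w\|_{L^1}.$$

This contradicts (A.5) and proves the claim.

Enlarging $F'$ or reducing $\delta$ preserves (iii). Finally, for $l\le k$,

$$\operatorname{dist}(\psi_l,F^{(m)})\to\|\Pi_Q\psi_l\|\le\frac{2|\langle v',\psi_l\rangle|}{\|v'\|}+\frac2k,$$

which gives the rest of (ii) for large $m$. ∎

**Lemma 3.** *For every finite-dimensional $U$ and every $\epsilon>0$, there is a unit vector $u\in\mathcal D\cap U^\perp$ such that $|\langle u,f\rangle|\le\epsilon\{p_0(f)+\|f\|\}$ for all $f$.*

*Proof.* By density, it suffices to find such vectors in $U^\perp$. The set $K=\{f:p_0(f)+\|f\|\le1\}$ is convex, symmetric, and weakly compact. If the claim fails, separation shows that $\Pi_{U^\perp}K$ contains a ball of $U^\perp$ centered at zero. Hence $H=E+U$, where $E=\{p_0<\infty\}$.

Let $U_1\subset U$ be an algebraic complement of $E$. The sum of $K$ and the unit ball of $U_1$ is closed, convex, symmetric, and absorbing. By Baire's theorem it is a neighborhood of zero. The projection onto $U_1$ along $E$ is therefore bounded. It vanishes on the dense space $\mathcal T$, so $U_1=\{0\}$. This contradicts $\omega\notin E$. ∎

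### A.3 Proof of Theorems 2 and 3(a)

Write $X_0=\sum_l\mu_l^{1/2}\xi_lu_l^0$, where $\mu_1\ge\mu_2\ge\dots>0$ and the $\xi_l$ are iid standard normal. Put $\tau_m=\sum_{l>m}\mu_l$. We construct an orthonormal basis $(u_l)$ in $\mathcal D$ and set

$$X=\sum_l\mu_l^{1/2}\xi_lu_l.$$

The law of $\nu_n$ does not depend on the basis, so sample sizes can be chosen during the construction.

Start with orthonormal $u_1,\dots,u_{m_0}\in\mathcal D$ close to $u_1^0,\dots,u_{m_0}^0$, and call their span $F_0$. If $m_0$ is large and the approximation is close enough, then $\Pi_{F_0}\omega\ne0$ and part (a) holds for every completion of the basis. Set $v_0=0$, $\gamma_0=1$, and $n_0=0$.

Stage $k\ge1$ begins with $F_{k-1}=\operatorname{span}(u_1,\dots,u_{m_{k-1}})$ and $v_{k-1}\perp F_{k-1}$. It has four steps.

**Step 1: The decoy.** Apply Lemma 2 with $F=F_{k-1}$ and $v'=v_{k-1}$ to obtain $g_k,v_k,w_k,F_k',c_k,\delta_k$, and $W_k$. Take $m_k'=\dim F_k'$ so large that $\tau_{m_k'}\le k^{-4}$. Extend the $u_l$ to an orthonormal basis of $F_k'$.

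There is a constant $C$, independent of $J$, such that every $z\in\Pi_{F_k'}V_J$ has a preimage $h\in V_J\cap\mathcal T$ with $\bar p(h)+\|h\|\le C\|z\|$. Indeed, $\Pi_{F_k'}V_{J_1}=F_k'$ for some finite $J_1$, so only finitely many finite-dimensional maps need be considered.

Reduce $\delta_k$ until

$$\delta_k\le\min(1/k,\ \|\Pi_{F_0}\omega\|/2),\qquad C\delta_k\le\min(c_k,1),\qquad\gamma_k:=\delta_k\mu_{m_k'}^{1/2}<\gamma_{k-1}.$$

Whatever the remaining basis vectors are,

$$\|f-\omega\|\le k,\quad\|f-\omega\|_\Gamma\le\gamma_k\quad\Longrightarrow\quad f\in W_k. \tag{A.7}$$

**Step 2: The sample size.** Choose $n_k>n_{k-1}$ so that, with probability at least $1-1/k$,

$$\nu_{n_k}\Big(1+k^2+\max_{k'<k}\|v_{k'}\|^2\Big)\le\gamma_k^2/8. \tag{A.8}$$

In the wavelet case, choose $j_k^*$ so that every $f\in W_k$ has more than $n_k$ nonzero coefficients in $\mathcal B_j$ whenever $j>j_k^*$. Such a level exists for the following reason. On $W_k$ we have $\|\Pi_{F_0}f\|\ge\|\Pi_{F_0}\omega\|/2$, and $F_0$ consists of bounded functions, so $\|f\|_{L^1}$ is bounded away from zero. But a member of $W_k$ with at most $n_k$ nonzero coefficients has support of measure $O(n_k2^{-j})$, so its $L^1$ norm tends to zero uniformly as $j\to\infty$. In the seminorm case, put $j_k^*=0$.

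**Step 3: A direction of very small variance.** Choose $\iota=\iota_k>m_k'$ with $(n_k+1)\mu_\iota\le k^{-4}$. By approximating $w_k$, choose a unit vector $u_\iota\in\mathcal D$ orthogonal to $F_k'$, $v_{k-1}$, and $v_k$, with $\langle u_\iota,w_k\rangle\ge1/2$. Put $c_k'=c_k/\{1+\bar p(w_k)\}$.

We claim that there is a constant $\Lambda_k$ with the following property. If $f\in W_k\cap V_J$, $j\le j_k^*$, and $p_j(f)<\infty$, then there are $\Delta_+,\Delta_-\in V_J$ such that

$$\Delta_\pm\perp F_k',\quad\pm\langle\Delta_\pm,u_\iota\rangle\ge c_k'/2,\quad p_j(f+\Delta_\pm)\le p_j(f),\quad p_0(\Delta_\pm)+\|\Delta_\pm\|\le\Lambda_k. \tag{A.9}$$

By Lemma 2(iii), $g_k,w_k\in V_J$. By Step 1, there is $h\in V_J$ with

$$\Pi_{F_k'}h=\Pi_{F_k'}(f-g_k)=\Pi_{F_k'}(f-\omega),\qquad\bar p(h)\le c_k,\qquad\|h\|\le1.$$

Since $u_\iota\perp v_k$, we have $|\langle g_k+h-f,u_\iota\rangle|\le k+1$. Hence for some $|s|\le4k$, the function $g^*=g_k+h+sw_k$ is such that $g^*-f$ is orthogonal to both $F_k'$ and $u_\iota$. By (A.4), $p_j(g^*)\le p_j(f)-c_k$. Set

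$$\alpha=\frac{c_k}{p_j(f)-p_j(g^*)}\in(0,1],\qquad\Delta_\pm=\alpha(g^*-f)\pm c_k'w_k.$$

The first two properties in (A.9) are immediate. The third follows from

$$p_j(f+\Delta_\pm)\le(1-\alpha)p_j(f)+\alpha p_j(g^*)+c_k=p_j(f).$$

For the fourth, note that $p_j(\Delta_\pm)\le2c_k+2p_j(g^*)$ and $p_j(g^*)\le\bar p(g_k)+4k\bar p(w_k)+c_k$. Also $\|\Delta_\pm\|\le\|v_k\|+5k+1+c_k'$. Since $p_0\le C_jp_j$ and $j\le j_k^*$, the claim follows.

**Step 4: The remaining directions.** Put $\theta_k=(c_k'/2)\{\mu_\iota/(kn_k)\}^{1/2}$. Choose $m_k\ge\iota$ so large that

$$\Lambda_k\tau_{m_k}^{1/2}\le\theta_k/k,\qquad\mu_{m_k+1}\|v_{k-1}\|^2\le\gamma_k^2/4.$$

Choose the vectors $u_l$, for $m_k'<l\le m_k$ and $l\ne\iota$, one at a time from Lemma 3, with $\epsilon=\theta_k/(k\Lambda_km_k^{1/2})$. Require each to be orthogonal to $v_{k-1}$, $v_k$, and all basis vectors already chosen. The projection of any $\Delta_\pm$ from (A.9) onto the span of these new vectors then has norm at most $\theta_k/k$. This completes stage $k$.

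**Properties of the predictor.** By Lemma 2(ii), $\operatorname{dist}(\psi_l,F_k')\le2/(k-1)+3/k$ for $l<k$. Thus $(u_l)$ is complete and $\Gamma$ is injective. Since $v_k$ is orthogonal to $u_1,\dots,u_{m_{k+1}}$,

$$\|g_k-\omega\|_\Gamma\le\gamma_{k+1}/2. \tag{A.10}$$

In the wavelet case we use the following result of Tibshirani (2013, Lemmas 3 and 4). If the entries of a design matrix with $n$ rows have a joint density, then almost surely, for all responses and all $\lambda>0$, the LASSO solution is unique and has at most $n$ nonzero entries. This applies to each of the countably many pairs $j_0\le J<\infty$, because $X$ is Gaussian and $\Gamma$ is injective.

It also covers $J=\infty$. The gradient of $L_n$ lies in $H$, and its coefficients have absolute value $\lambda$ on the support of a solution. That support is therefore finite, so the solution also solves (2) for a finite $J$. By Step 2, almost surely every member of $\mathcal A_{n_k}\cap W_k$ has primary level at most $j_k^*$.

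**Proof of (3).** Fix an integer $R\ge1$ and put $\gamma=\gamma_R$. Let $k>R$ and $n=n_k$, and work on the event (A.8). Suppose that $f\in\mathcal A_n$ satisfies $\|f-\omega\|\le R$ and $\|f-\omega\|_\Gamma\le\gamma_R$. Let $p_j$ and $V_J$ be the penalty and the space that produced $f$. No element of $V_J$ can have strictly smaller loss than $f$ without having a larger value of $p_j$. We contradict this in two cases.

*Case 1: $\gamma_{k'+1}<\|f-\omega\|_\Gamma\le\gamma_{k'}$ for some $R\le k'<k$.* By (A.7) and Lemma 2(iii), $g_{k'}\in V_J$ and $p_j(g_{k'})\le p_j(f)$. By (A.1), (A.8), and (A.10),

$$L_n(f)-L_n(g_{k'})\ge\tfrac12\gamma_{k'+1}^2-\tfrac18\gamma_{k'+1}^2-\tfrac14\gamma_k^2>0.$$

This is a contradiction.

*Case 2: $\|f-\omega\|_\Gamma\le\gamma_k$.* Then $f\in W_k$ and $j\le j_k^*$. Let $G=n^{-1}\sum_i(y_i-\langle x_i,f\rangle)x_i$ be the negative gradient of $L_n$ at $f$. Write $\xi_{il}$ for the scores of $x_i$. Then

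$$(n/\mu_\iota)^{1/2}\langle G,u_\iota\rangle=n^{-1/2}\sum_i\varepsilon_i\xi_{i\iota}+\sum_l\zeta_l\langle\omega-f,u_l\rangle,\qquad\zeta_l=(\mu_l/n)^{1/2}\sum_i\xi_{il}\xi_{i\iota}.$$

The first term does not involve $f$ and converges in law to $N(0,\sigma^2)$ as $k\to\infty$. We have $E\zeta_l^2=\mu_l$ for $l\ne\iota$, and $E\zeta_\iota^2=(n+2)\mu_\iota$. Uniformly over $W_k$, the absolute value of the second term is therefore at most

$$\delta_k\Big(\sum_{l\le m_k'}\zeta_l^2\Big)^{1/2}+k\Big(\sum_{l>m_k'}\zeta_l^2\Big)^{1/2}=O_p(1/k).$$

With probability tending to one, it follows that $|\langle G,u_\iota\rangle|\ge\{\mu_\iota/(kn)\}^{1/2}$ for all $f\in W_k$. Choose $\Delta\in\{\Delta_+,\Delta_-\}$ from (A.9) so that

$$\langle G,u_\iota\rangle\langle\Delta,u_\iota\rangle\ge\theta_k.$$

Let $\Delta'=\Delta-\langle\Delta,u_\iota\rangle u_\iota$. Put $T_m^2=n^{-1}\sum_i\sum_{l>m}\mu_l\xi_{il}^2$, which has mean $\tau_m$. By the Cauchy–Schwarz inequality, the relation $\Delta\perp F_k'$, and Step 4,

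$$|\langle G,\Delta'\rangle|\le\{2L_n(f)\}^{1/2}\|\Delta'\|_{\hat\Gamma}\le\{2L_n(\omega)+2\}^{1/2}\big(T_0\theta_k/k+T_{m_k}\Lambda_k\big)=O_p(\theta_k/k).$$

The bound does not depend on $f$, $j$, or $J$. Hence, with probability tending to one, $\langle G,\Delta\rangle>0$ for every $f$ in this case. A small step from $f$ in the direction $\Delta$ stays in $V_J$ and strictly reduces $L_n$. By (A.9) and convexity, it does not increase $p_j$. This contradiction proves (3).

The last two assertions of Theorem 2 follow from (3). For the first, take $R=1$ and use $\|\cdot\|_\Gamma\le\mu_1^{1/2}\|\cdot\|$. For the second, let $R$ be arbitrarily large. ∎

### A.4 Proof of Theorem 4

Identify functions with their coefficient sequences, and write $\|\cdot\|_1$ for the $\ell_1$ norm. The minimizer $\tilde b$ of $\frac12\|f-\beta\|_D^2+\lambda\|f\|_1$ is obtained by soft thresholding $\beta_l$ at $\lambda/d_l$. Its residual $\tilde\rho=\beta-\tilde b$ satisfies $\|\tilde\rho\|_D^2=\lambda M(\lambda)$ and $\|\tilde\rho\|\le\|\beta\|$.

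Suppose that $\rho=\beta-b$ and $\Gamma\rho+z\in\lambda\,\partial\|b\|_1$. Monotonicity of the subdifferential gives $\langle\Gamma\rho+z-D\tilde\rho,\ \tilde\rho-\rho\rangle\ge0$. By A3,

$$\|\rho\|_\Gamma^2+\|\tilde\rho\|_D^2\le C\|\rho\|_\Gamma\|\tilde\rho\|_D+\|z\|(\|\rho\|+\|\beta\|). \tag{A.11}$$

**Part (a).** For any $s>0$, the sum of $|\beta_l|$ over the indices with $s<d_l|\beta_l|\le2s$ is at most $2M(s)$. Summing over dyadic $s$ between $\lambda$ and $\|\beta\|$ gives $\|\tilde b\|_1=O(\log n)$.

Let $b$ be the sample solution. We have $L_n(b)-L_n(\omega)\ge-\|S_n\|(\|b\|_1+\|\beta\|)$, and (A.1) gives $L_n(\tilde b)-L_n(\omega)=o_p(\lambda)$. Comparing the objective at $b$ and $\tilde b$ therefore shows that $\|b\|_1=O_p(\log n)$.

The optimality condition for $b$ has the form above, with $z=(\hat\Gamma-\Gamma)\rho+S_n$. Thus $\|z\|=O_p(n^{-1/2}\log n)$, and (A.11) yields

$$\|\rho\|_\Gamma^2\le C\lambda M(\lambda)+O_p(n^{-1/2}\log^2n)=o_p(\lambda).$$

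With probability tending to one, $\|z\|\le\lambda/2$. Every $l$ with $b_l\ne0$ then satisfies $\lambda/2\le|(\Gamma\rho)_l|\le Cd_l^{1/2}\|\rho\|_\Gamma$. Consequently

$$\sum_{l:\,b_l\ne0}\rho_l^2\le C\|\rho\|_\Gamma^4/\lambda^2=o_p(1).$$

For each fixed $L$, the remaining coordinates contribute at most $\|\rho\|_D^2/d_L+\sum_{l>L}\beta_l^2$. Let $n\to\infty$ and then $L\to\infty$.

**Part (b).** We have $M(\lambda)/M(\lambda')\le\max(\lambda/\lambda',\lambda'/\lambda)$. Hence $M(n^{-\vartheta})$ tends to $\limsup_{\lambda\to0}M(\lambda)>0$ along a subsequence. All values of $\lambda$ below are taken from this subsequence.

*One perturbation.* Fix $\Gamma$ between $\frac12\Gamma_0$ and $\frac32\Gamma_0$. The constants below are uniform over this range. Let $b$ minimize $\Phi(f)=\frac12\|f-\beta\|_\Gamma^2+\lambda\|f\|_1$, and put

$$r=\|\beta-b\|_\Gamma,\qquad M_*=r^2/\lambda,\qquad s=\Gamma(\beta-b)/\lambda.$$

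Taking $z=0$ in (A.11) shows that $M_*\asymp M(\lambda)$. By optimality and the Cauchy–Schwarz inequality,

$$|s_l|\le1,\quad\langle s,\beta-b\rangle=M_*,\quad|\langle s,f\rangle|\le\frac r\lambda\|f\|_\Gamma,\quad\Phi(f)\ge\Phi(b)+\tfrac12\|f-b\|_\Gamma^2.$$

Let $\eta_1>0$ be a small constant, and let $l$ be the first index for which $A:=\lambda/\Gamma_{ll}\ge\eta_1M_*$. Since $\Gamma_{ll}\asymp l^{-2a}$, we have $l\to\infty$ as $\lambda\to0$. For small $\lambda$, we also have $A\le C\eta_1M_*\le M_*/4$.

Choose $e\in\{-1,1\}$ with $e(b_l-\beta_l)\ge0$, and define

$$K=\frac{4e\lambda}{M_*}(\psi_l\otimes s+s\otimes\psi_l).$$

Replacing $\Gamma$ by $\Gamma+K$ changes the population objective to

$$\Phi_K(f)=\Phi(f)+\frac{4e\lambda}{M_*}(f_l-\beta_l)\langle s,f-\beta\rangle.$$

At the point $b'=b+eA\psi_l$,

$$\Phi_K(b')-\Phi(b)\le2\lambda A+\tfrac12A^2\Gamma_{ll}-\frac{4\lambda}{M_*}A(M_*-A)\le-\tfrac12\lambda A. \tag{A.12}$$

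Now suppose that $\|f-\beta\|\le R\le A/48$, and put $x=\|f-b\|_\Gamma$. Then

$$\Phi_K(f)-\Phi(b)\ge\tfrac12x^2-4\lambda R-\frac{4Rr}{M_*}x\ge-4\lambda R-\frac{8\lambda R^2}{M_*}\ge-\tfrac14\lambda A. \tag{A.13}$$

Thus $b'$ improves on every point of this ball by at least $\lambda A/4$.

*Size of the perturbation.* We can write

$$\langle f,Kf\rangle=8e(A/M_*)^{1/2}\,\chi_1(f)\chi_2(f),\qquad\chi_1(f)=\Gamma_{ll}^{1/2}f_l,\quad\chi_2(f)=(\lambda/r)\langle s,f\rangle.$$

Let $H_0$ be the completion of $H$ under $\|\cdot\|_{\Gamma_0}$. Both functionals have uniformly bounded norms on $H_0$. For small $\eta_1$, the norm of $K$ as a quadratic form on $H_0$ is therefore at most $\eta/2$.

As $\lambda\to0$, both functionals tend to zero on finitely supported sequences, since $l\to\infty$ and $\lambda/r=(\lambda/M_*)^{1/2}\to0$. Hence they tend to zero weakly on $H_0$. In addition, the operator norm of $K$ on $H$ is $O\{(\lambda/M_*)^{1/2}\}$, which tends to zero.

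*Iteration.* Construct $K_k$ in this way from $\Gamma_0+K_1+\dots+K_{k-1}$, at $\lambda_k=n_k^{-\vartheta}$. Denote the associated quantities by $A_k$ and $b_k'$, and put $R_k=\min(k,A_k/48)$.

The form $K_1+\dots+K_{k-1}$ depends only on the projection onto a finite-dimensional subspace $Y$ of $H_0$. By weak convergence, the new functionals $\chi_1,\chi_2$ are $o(1)$ on the unit ball of $Y$ as $n_k\to\infty$. Adding $K_k$ therefore gives a form whose norm is at most the larger of the two norms, plus $o(1)$.

We may thus choose $n_k$ to increase so fast that the following hold:

- Every partial sum has norm less than $\eta$ on $H_0$, and $\sum_kK_k$ converges in operator norm on $H$.
- All perturbations after the $k$th together change the objective by at most $\lambda_kA_k/16$, both at $b_k'$ and on the ball $\|f-\beta\|\le R_k$.
- $k^2n_k^{-1/2}=o(\lambda_k)$.

Then $\Gamma=\Gamma_0+\sum_kK_k$ satisfies the required inequalities and so has finite trace. By (A.12) and (A.13), its population objective at $b_k'$ is smaller than at every point of the ball by at least $\lambda_kA_k/8$. The numbers $A_k$ are bounded away from zero.

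By (A.1), the sampling error in $L_{n_k}(f)-L_{n_k}(\omega)$ is $o_p(\lambda_k)$ uniformly on the ball. At the nonrandom point $b_k'$, it is $O_p(n_k^{-1/2})=o_p(\lambda_k)$. This holds because $X$ is Gaussian and $\|b_k'-\beta\|_\Gamma$ is bounded, by (A.12) and $\Phi(b)\le\Phi(0)$. Hence, at sample size $n_k$,

$$P(\|\hat\omega-\omega\|>R_k)\to1.$$

The radii $R_k$ are bounded away from zero, and they tend to infinity if $\limsup M(\lambda)=\infty$. ∎
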